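\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Lag}{\mathcal{L}}
\newcommand{\Low}{\underline{\mathcal{L}}}
\newcommand{\Sel}{\mathcal{S}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\begin{document}

\title{A Contraction Proof of Convergence for Federated PCA with Client Sub-sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated principal component analysis (FedPCA) lets networked devices learn a common model of normal traffic through the alternating direction method of multipliers (ADMM). Nguyen et al.\ state that, even when clients are sub-sampled, the augmented Lagrangian decreases, the clients reach consensus, limit points are stationary, and accuracy $\epsilon$ takes $O(1/\epsilon)$ rounds. The established proofs first control the increments of the local variables and then convert them into residuals. We give a shorter proof that bounds the residuals directly. A local update contracts the distance from the client to the server, so consensus, stationarity and the rate all follow from one scalar recursion. The argument works under the non-strict penalty condition of the original statement, apart from one parameter pair at which that statement is false. It applies to the iteration that the original analysis uses. The printed pseudocode differs from that iteration in three ways, and we show that each difference can break the guarantee.
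\end{abstract}

\section{Introduction}
\IEEEPARstart{D}{evices} in an Internet of Things (IoT) network can flag anomalies by measuring how far their traffic lies from a low-dimensional subspace of normal behavior. The FedPCA framework of Nguyen et al.~\cite{fedpca} learns this subspace without pooling the data. It writes PCA as a consensus problem and applies ADMM, with only a sample of the clients working in each round. Its main theoretical result has three parts: monotone convergence of the augmented Lagrangian together with consensus, stationarity of limit points, and an $O(1/\epsilon)$ bound on the number of rounds~\cite[Theorems IV.5, IV.7 and IV.8]{fedpca}.

The simplest earlier argument that we know for such guarantees is due to Hong, Luo and Razaviyayn~\cite{hlr}, and it is the one followed in~\cite{fedpca}. It shows that the Lagrangian falls by a positive multiple of the squared local increments. The primal increments therefore vanish, then the dual increments, and then the consensus residuals. A rate requires a further bound on the gradient in terms of increments. Sub-sampling complicates these conversions, because an idle client has zero increment however large its residual is.

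We avoid the conversions. From the Lagrangian we take only the fact that the server's steps are square-summable. The clients then follow the server, because each local update shrinks their distance to it by a fixed factor. This paper contributes the following.
\begin{itemize}
\item We prove all three parts of the result from one short lemma and one scalar recursion. Only the standard inequalities for smooth and strongly convex functions are used.
\item We cover the non-strict penalty condition $\rho_i\mu_i\ge 2L_i^2$ of~\cite{fedpca}, at whose boundary the usual decrease coefficient is zero. We also obtain an explicit rate constant.
\item We show by examples that the cases we exclude are cases in which the original statement fails. These comprise two degenerate boundary cases and three discrepancies between the pseudocode and the analysis of~\cite{fedpca}.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:problem} fixes the iteration. The whole proof is in Sections~\ref{sec:local}--\ref{sec:rate}. Section~\ref{sec:scope} gives extensions and counterexamples, on which the proof does not depend, and Section~\ref{sec:conclusion} concludes.

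\section{Related Works}\label{sec:related}

\subsection{Nonconvex ADMM}
Hong et al.~\cite{hlr} prove consensus and stationarity under essentially cyclic or random participation, assuming $\rho_i\mu_i>2L_i^2$. Their rate is for full participation. Three of our ingredients come from their Lemmas 2.1--2.3 and are reproved here: identity~\eqref{eq:dual}, the computation behind~\eqref{eq:noinc}, and the lower bound~\eqref{eq:lower}. For full participation, Themelis and Patrinos~\cite{tp} reach a wider and tight range of penalties, using the Douglas--Rachford envelope and a finer inequality for smooth functions.

\subsection{Federated ADMM with Partial Participation}
Tran-Dinh et al.~\cite{feddr} analyze randomized Douglas--Rachford splitting, and Wang et al.~\cite{wang} transfer the resulting rate to ADMM. Zhou and Li~\cite{zhouli} prove a rate when every client appears in each block of rounds. They assume $\rho_i\ge3L_i$ and rely on sufficient decrease in the local variables. Unlike ours, the analyses in~\cite{feddr,zhouli} allow inexact local solutions.

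Recursions for client disagreement occur in the analysis of FedDyn~\cite{feddyn}. Sun and Tao~\cite{suntao} give a tracking argument for a related primal--dual method, as well as a one-client counterexample for it. Viewing disagreement as a contraction driven by an input is also familiar from small-gain analyses in decentralized optimization~\cite{nos}. What we add is that the contraction~\eqref{eq:contract} holds over the valid penalty range of~\cite{fedpca} and can replace sufficient decrease at the clients altogether.

\section{Problem Formulation}\label{sec:problem}

\subsection{Consensus ADMM with Client Sub-sampling}
All variables lie in $\mathbb{R}^{d\times r}$, with the Frobenius inner product and norm. Client $i\in\{1,\dots,N\}$ has a loss $f_i$ and a penalty $\rho_i>0$. Put $F=\sum_i f_i$ and $\gamma=\sum_i\rho_i$. The task is to minimize $\sum_i f_i(U_i)$ subject to $U_i=Z$ for all $i$. Its augmented Lagrangian is $\Lag=\sum_i\ell_i(U_i,Z,Y_i)$, where
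\[
\ell_i(U,Z,Y)=f_i(U)+\ip{Y,U-Z}+\frac{\rho_i}{2}\norm{U-Z}^2 .
\]
In round $k\ge0$ the server minimizes $\Lag$ over $Z$:
\begin{equation}\label{eq:Z}
Z^{k+1}=\frac1\gamma\sum_{i=1}^N\bigl(\rho_iU_i^k+Y_i^k\bigr).
\end{equation}
Each client $i$ in a selected set $\Sel^k$ then computes
\begin{align}
U_i^{k+1}&=\argmin_U\ \ell_i(U,Z^{k+1},Y_i^k),\label{eq:U}\\
Y_i^{k+1}&=Y_i^k+\rho_i(U_i^{k+1}-Z^{k+1}).\label{eq:Y}
\end{align}
The other clients keep their variables. We write $\Lag^k$ for the value of $\Lag$ at the $k$th iterate.

The starting point is arbitrary. As in~\cite{hlr}, every client takes part in round $0$. Without this convention, the results hold with the index $1$ replaced by the first index at which every client has been updated.

\subsection{Relation to the FedPCA Analysis}\label{sec:relation}
The proofs of Lemmas IV.2 and IV.3 in~\cite{fedpca} rest on~\eqref{eq:Y} and on the equations
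\begin{gather*}
\nabla f_i(U_i^{k+1})+Y_i^k+\rho_i(U_i^{k+1}-Z^{k+1})=0,\\
\nabla_Z\Lag(\{U_i^k\},Z^{k+1},\{Y_i^k\})=0 .
\end{gather*}
These are the optimality conditions for~\eqref{eq:U} and~\eqref{eq:Z}. Thus \eqref{eq:Z}--\eqref{eq:Y} is the iteration analyzed there.

The updates printed in~\cite{fedpca} differ in three ways. They average over the selected clients only, they put the server step between the local primal and dual steps, and they impose $U_i^\top U_i=I$ in the local problem. Section~\ref{sec:examples} shows that each change can invalidate the result. Section~\ref{sec:ext} recovers the printed order under full participation, and recovers orthonormality by imposing it at the server.

\section{FedPCA: Convergence Analysis}\label{sec:analysis}

\textbf{Assumption.} We use the hypotheses of~\cite[Section IV]{fedpca}.
\begin{itemize}
\item A1: Each $\nabla f_i$ is $L_i$-Lipschitz.
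\item A2: Each $f_i+\frac{\rho_i}{2}\norm{\cdot}^2$ is strongly convex with modulus $\mu_i>0$, and $\rho_i\mu_i\ge2L_i^2$.
\item A3: $\Lag^k\ge\Low>-\infty$ for all $k\ge1$.
\item A4: Every client is selected at least once in any $T$ consecutive rounds.
\end{itemize}
By A1 and A2, the objective in~\eqref{eq:U} is strongly convex with modulus $m_i=\max\{\mu_i,\rho_i-L_i\}$. Define
\[
\theta_i=L_i/m_i,\qquad \Delta=\Lag^1-\Low,
\]
and, for $k\ge1$,
\[
e_i^k=\norm{U_i^k-Z^k},\qquad \delta_k=\norm{Z^{k+1}-Z^k}.
\]

\begin{remark}\label{rem:theta}
We have $\theta_i<1$ provided that
\begin{equation}\label{eq:exception}
(\rho_i,\mu_i)\ne(2L_i,L_i)\quad\text{for all }i .
\end{equation}
Indeed, $\theta_i\ge1$ means $\mu_i\le L_i$ and $\rho_i\le2L_i$, and then A2 forces equality in both. At the excluded pair consensus can fail (Example 4 below).
\end{remark}

\subsection{Bounds for One Local Update}\label{sec:local}

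\begin{lemma}\label{lem:local}
Let A1 and A2 hold, and let $k\ge1$. Every client satisfies
\begin{equation}\label{eq:dual}
Y_i^k=-\nabla f_i(U_i^k),
\end{equation}
and every selected client $i\in\Sel^k$ satisfies
\begin{align}
\ell_i(U_i^{k+1},Z^{k+1},Y_i^{k+1})&\le\ell_i(U_i^k,Z^{k+1},Y_i^k),\label{eq:noinc}\\
\norm{U_i^{k+1}-Z^{k+1}}&\le\theta_i\norm{U_i^k-Z^{k+1}}.\label{eq:contract}
\end{align}
\end{lemma}

\begin{proof}
Drop the index $i$. Write $(U,Y)$ and $(U^+,Y^+)$ for the variables before and after an update, and put $Z=Z^{k+1}$ and $G=\ell(\cdot,Z,Y)$. By~\eqref{eq:Y}, the condition $\nabla G(U^+)=0$ reads $Y^+=-\nabla f(U^+)$. So~\eqref{eq:dual} holds after round $0$ and persists.

Now compare the minimizer $U^+$ of $G$ with the two points $U$ and $Z$. By strong convexity at $U$, the left side of~\eqref{eq:noinc} minus the right side is
\begin{multline*}
G(U^+)-G(U)+\frac1\rho\norm{Y^+-Y}^2\\
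\le\Bigl(\frac{L^2}{\rho}-\frac\mu2\Bigr)\norm{U^+-U}^2\le0,
\end{multline*}
where we used~\eqref{eq:dual} and A1. Strong convexity at $Z$ gives
\begin{align*}
m\norm{U^+-Z}&\le\norm{\nabla G(Z)}\\
&=\norm{\nabla f(Z)-\nabla f(U)}\le L\norm{U-Z}.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence of the Lagrangian and Consensus}

\begin{theorem}\label{thm:main}
Under A1--A3, the sequence $(\Lag^k)_{k\ge1}$ is nonincreasing and has a limit that is at least $\Low$. If A4 and~\eqref{eq:exception} also hold, then for every $i$
\begin{equation}\label{eq:main}
\Bigl(\sum_{k\ge1}(e_i^k)^2\Bigr)^{1/2}\le\frac{\sqrt T\,e_i^1+T\sqrt{2\Delta/\gamma}}{1-\theta_i}.
\end{equation}
In particular, $\norm{U_i^k-Z^k}\to0$.
\end{theorem}

\begin{proof}
The server minimizes a quadratic with Hessian $\gamma I$, so it lowers $\Lag$ by exactly $\frac\gamma2\delta_k^2$. By~\eqref{eq:noinc}, the clients do not raise it. Hence
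\begin{equation}\label{eq:descent}
\Lag^{k+1}\le\Lag^k-\frac\gamma2\delta_k^2,\qquad\sum_{k\ge1}\delta_k^2\le\frac{2\Delta}{\gamma},
\end{equation}
and the first claim follows from A3.

An idle client has $e_i^{k+1}\le e_i^k+\delta_k$. A selected client has $e_i^{k+1}\le\theta_i(e_i^k+\delta_k)$ by~\eqref{eq:contract}. Setting $\delta_k=0$ for $k\le0$ and using A4, we obtain
\[
e_i^k\le\sum_{j=1}^T\delta_{k-j}+
\begin{cases}
e_i^1,&1\le k\le T,\\
\theta_i\,e_i^{k-T},&k>T.
\end{cases}
\]
Let $E$ be the Euclidean norm of $(e_i^1,\dots,e_i^K)$. The triangle inequality in $\mathbb{R}^K$ gives
\[
E\le T\sqrt{2\Delta/\gamma}+\sqrt T\,e_i^1+\theta_iE .
\]
Solve for $E$ and let $K\to\infty$.
\end{proof}

\subsection{Stationarity of Limit Points}

\begin{theorem}\label{thm:stat}
Under A1--A4 and~\eqref{eq:exception}, every limit point $(\{U_i^*\},Z^*,\{Y_i^*\})$ of the iterates satisfies
\[
U_i^*=Z^*,\qquad\nabla f_i(Z^*)+Y_i^*=0,\qquad\sum_iY_i^*=0 .
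\]
Consequently $\nabla F(Z^*)=0$.
\end{theorem}

\begin{proof}
The first two equations follow from $e_i^k\to0$ and~\eqref{eq:dual}. By~\eqref{eq:Z}, $\sum_iY_i^k=\sum_i\rho_i(Z^{k+1}-U_i^k)$. The norm of this sum is at most $\sum_i\rho_i(e_i^k+\delta_k)$, which tends to $0$.
\end{proof}

\subsection{Convergence Rate}\label{sec:rate}
Progress is measured in~\cite{fedpca} by
\[
P^k=\sum_i\Bigl(\norm{U_i^k-Z^k}^2+\norm{\nabla_{U}\ell_i(U_i^k,Z^k,Y_i^k)}^2\Bigr)
\]
and by $T(\epsilon)=\min\{k\ge0:P^k\le\epsilon\}$.

\begin{theorem}\label{thm:rate}
Let A1--A4 and~\eqref{eq:exception} hold.

(a) The series $\sum_kP^k$ converges. If $\Delta>0$, there is a constant $\beta>0$ such that
\[
T(\epsilon)\le\frac{\beta(\Lag^1-\Low)}{\epsilon}\quad\text{for all }\epsilon>0 .
\]

(b) Suppose that $\Low\le F(Z^1)$, as is the case for $\Low=\inf F$, and that $\rho_i>L_i$ for all $i$. Then
\[
T(\epsilon)\le1+\frac{4T(T+1)M(\Lag^1-\Low)}{\epsilon},
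\]
where $M=\max_i\dfrac{1+\rho_i^2}{(1-\theta_i)^2(\rho_i-L_i)}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:dual}, the gradient in $P^k$ equals $\rho_i(U_i^k-Z^k)$ for $k\ge1$. Thus
\[
P^k=\sum_i(1+\rho_i^2)(e_i^k)^2,
\]
which is summable by~\eqref{eq:main}. Since $\epsilon\,T(\epsilon)\le\sum_{k\ge0}P^k$, part (a) follows.

For (b) it remains to bound the $e_i^1$. Put $w_i=\rho_i-L_i$. By A1, $f_i(Z)\le f_i(U)+\ip{\nabla f_i(U),Z-U}+\frac{L_i}{2}\norm{Z-U}^2$. Together with~\eqref{eq:dual}, this gives
\begin{equation}\label{eq:lower}
\Lag^k\ge F(Z^k)+\frac12\sum_iw_i(e_i^k)^2\qquad(k\ge1).
\end{equation}
Hence $\sum_iw_i(e_i^1)^2\le2\Delta$. Squaring~\eqref{eq:main} and using $\sum_iw_i\le\gamma$, we find
\begin{align*}
\epsilon\,(T(\epsilon)-1)\le\sum_{k\ge1}P^k
&\le M\sum_iw_i\Bigl(2T(e_i^1)^2+\frac{4T^2\Delta}{\gamma}\Bigr)\\
&\le4T(T+1)M\Delta .\qedhere
\end{align*}
\end{proof}

\begin{remark}
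Theorems~\ref{thm:main}, \ref{thm:stat} and~\ref{thm:rate}(a) are the three claims of~\cite{fedpca}. In (a), $\beta$ may depend on the starting point. The constant in (b) depends on neither the starting point nor $N$.

The condition $\rho_i>L_i$ excludes only an endpoint. Since $\mu_i\le\rho_i+L_i$, A2 gives $\rho_i(\rho_i+L_i)\ge2L_i^2$, that is, $\rho_i\ge L_i$. It also follows from~\eqref{eq:lower} that A3 holds with $\Low=\inf F$ whenever this infimum is finite.
\end{remark}

\section{Extensions and Counterexamples}\label{sec:scope}

\subsection{Orthonormality and the Printed Order}\label{sec:ext}
The proofs of Theorems~\ref{thm:main} and~\ref{thm:rate} use the server step only through~\eqref{eq:descent}. The orthonormality constraint of PCA can therefore be placed at the server. Splitting off this constraint~\cite{laiosher} and adding a proximal term~\cite{lipong} are both standard devices.

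Let $X_i$ be the data matrix of client $i$, let $r\le d$, and take
\[
f_i(U)=\norm{X_i}^2-\norm{X_i^\top U}^2 .
\]
This equals the reconstruction error $\norm{(I-UU^\top)X_i}^2$ when $U^\top U=I$. Unlike that quartic expression, it satisfies A1 globally, with $L_i=2\norm{X_i}_2^2$ in the spectral norm.

\begin{proposition}
Take these losses with $\rho_i>2L_i$, and assume A4. Replace~\eqref{eq:Z} by $Z^{k+1}=WV^\top$, where $W\Sigma V^\top$ is a thin singular value decomposition of
\[
A^k=\gamma Z^k+\sum_i(\rho_iU_i^k+Y_i^k).
\]
Then the conclusions of Theorems~\ref{thm:main} and~\ref{thm:rate} hold with $\Low=0$. The iterates are bounded, and every limit point satisfies $U_i^*=Z^*$, $Y_i^*=-\nabla f_i(Z^*)$ and the PCA stationarity conditions
\[
Z^{*\top}Z^*=I,\qquad(I-Z^*Z^{*\top})\sum_iX_iX_i^\top Z^*=0 .
\]
\end{proposition}

\begin{proof}
A2 and~\eqref{eq:exception} hold with $\mu_i=\rho_i-L_i$. For orthonormal $Z$ we have $\ip{A^k,Z}\le\operatorname{tr}\Sigma$, with equality at $WV^\top$. Since $\norm{Z}^2=r$ is constant, $Z^{k+1}$ minimizes $\Lag+\frac\gamma2\norm{Z-Z^k}^2$ over such $Z$. For $k\ge1$, comparison with $Z^k$ and~\eqref{eq:noinc} give the first inequality in~\eqref{eq:descent}. A3 follows from~\eqref{eq:lower} and $F(Z^k)\ge0$. The two proofs now apply unchanged.

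Boundedness and the first two limit equations follow from $\norm{Z^k}^2=r$, $e_i^k\to0$ and~\eqref{eq:dual}. Along a convergent subsequence, $Z^{k+1}\to Z^*$ and $A^k\to2\gamma Z^*+2\sum_iX_iX_i^\top Z^*$. Pass to the limit in $(I-Z^{k+1}(Z^{k+1})^\top)A^k=0$.
\end{proof}

In the \emph{printed order}, the clients first solve~\eqref{eq:U} with $Z^k$ in place of $Z^{k+1}$. The server then applies~\eqref{eq:Z} with $U_i^{k+1}$ in place of $U_i^k$, and~\eqref{eq:Y} comes last.

\begin{proposition}
Use the printed order with full participation and a common penalty $\rho$. Under A1--A3 and~\eqref{eq:exception}, $(\Lag^k)_{k\ge1}$ is nonincreasing, $e_i^k\to0$, and the conclusions of Theorems~\ref{thm:stat} and~\ref{thm:rate}(a) hold.
\end{proposition}

\begin{proof}
For $k\ge1$ the updates give
\begin{equation}\label{eq:printed}
\sum_iY_i^k=0,\qquad\nabla f_i(U_i^k)+Y_i^k=\rho(Z^{k-1}-Z^k).
\end{equation}
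So $(-Y_i^k)_i$ is $(\nabla f_i(U_i^k))_i$ with its mean removed. Removing the mean is an orthogonal projection, whence
\[
\sum_i\norm{Y_i^{k+1}-Y_i^k}^2\le\sum_iL_i^2\norm{U_i^{k+1}-U_i^k}^2 .
\]
The dual step raises $\Lag$ by $1/\rho$ times the left side. By A2 the local step lowers it by at least as much. The server lowers it by $\frac\gamma2\delta_k^2$, so~\eqref{eq:descent} holds.

For $k\ge2$, strong convexity at $Z^k$ and~\eqref{eq:printed} give
\[
m_i\norm{U_i^{k+1}-Z^k}\le\norm{\nabla f_i(Z^k)+Y_i^k}\le L_ie_i^k+\rho\delta_{k-1}.
\]
Thus $e_i^{k+1}\le\theta_ie_i^k+\delta_k+\rho\delta_{k-1}/m_i$, and $(e_i^k)_k$ is square-summable as before. By~\eqref{eq:printed}, the $i$th gradient in $P^k$ has norm at most $\rho(e_i^k+\delta_{k-1})$, so $\sum_kP^k<\infty$. Taking limits in~\eqref{eq:printed} gives stationarity.
\end{proof}

\subsection{Counterexamples}\label{sec:examples}
All the examples satisfy A1--A4. The variables are scalars except in Example 3.

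\emph{Example 1 (averaging the selected clients only).}
Let $f_1(u)=\frac12(u-1)^2$ and $f_2(u)=\frac12(u+1)^2$, with any common $\rho\ge1$. Select the two clients alternately. The printed server rule is then $Z^{k+1}=U_i^{k+1}+Y_i^k/\rho$, which forces $Y_i^{k+1}=0$. Once each client has been selected alone,
\[
Z^{k+1}=U_i^{k+1}=\frac{\rho Z^k\pm1}{\rho+1}
\]
with alternating signs. Hence $U_1^k-U_2^k\to2/(2\rho+1)$ from every start, and consensus fails. Moving this server step to the front does not help. In that case $U_i^{k+1}=(\rho U_i^k\pm1)/(\rho+1)$, so $U_1^k-U_2^k\to2$.

\emph{Example 2 (the printed order with sub-sampling).}
Let $N=2$, $f_i=0$ and $\rho_i=1$, and use the printed order with the average over both clients. Start from $Z^0=0$ and $Y^0=(0,-4)$. Select only client $1$ in rounds $1$ and $2$, and both clients in all other rounds. Monotonicity fails at the last line of the table:
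\[
\begin{array}{c|cccc}
k&U^k&Z^k&Y^k&\Lag^k\\\hline
1&(0,4)&0&(0,0)&8\\
2&(0,4)&2&(-2,0)&8\\
3&(4,4)&3&(-1,0)&0\\
4&(4,3)&3&(0,0)&1/2
\end{array}
\]

\emph{Example 3 (orthonormality at the clients).}
Let $N=2$ and $f_i=0$, with full participation and any common $\rho$. Restrict~\eqref{eq:U} to orthonormal matrices. Start from $Z^0=0$, orthonormal $U_1^0=-U_2^0$, and $Y_i^0=\rho U_i^0/2$. In either order, induction gives $Z^k=0$, $U_i^{k+1}=-U_i^k$ and $Y_i^k=\rho U_i^k/2$. Thus $e_i^k=\sqrt r$ for all $k$.

\emph{Example 4 (the excluded pair).}
Let $f_1=f_2=-u^2/2$ and $f_3=u^2$, with penalties $(2,2,5)$ and full participation. Then $F=0$, and $(\rho_i,\mu_i)=(2L_i,L_i)$ for $i=1,2$. From $U^0=Y^0=(1,-1,0)$, iteration \eqref{eq:Z}--\eqref{eq:Y} gives $Z^k=0$ and $U^k=Y^k=(-1)^kU^0$ for $k\ge1$. So~\eqref{eq:exception} cannot be dropped. This agrees with the tight threshold of~\cite{tp}.

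\emph{Example 5 (a zero gap).}
Let $N=2$, $f_i=u^2/2$ and $\rho_i=L_i=1$, with full participation. From $Z^0=0$ and $U^0=-Y^0=(1,-1)$, we get $Z^k=0$ and $U^k=-Y^k=2^{-k}U^0$. Then $\Lag^k=\inf F=0$, while $P^k=4^{1-k}$ and $T(\epsilon)\to\infty$ as $\epsilon\to0$. Hence neither $\Delta>0$ in Theorem~\ref{thm:rate}(a) nor $\rho_i>L_i$ in (b) can be dropped.

\emph{Example 6 (the first update).}
Let $N=1$, $f_1=0$ and $\rho_1=1$, with $U^0=Z^0=0$ and $Y^0=1$. Then $\Lag^0=0$ and $\Lag^1=1/2$. From an arbitrary start, monotonicity can therefore be claimed only after the clients' first updates.

\begin{remark}
Like the three results reproved here, our analysis assumes exact local solutions. We do not prove the supplementary claim~\cite[Theorem IV.9]{fedpca} that $C$ local gradient steps improve the rate by a factor $1/C$ or $1/C^2$. Under A1--A4 no such factor can hold uniformly in $C$. In Example 5, one gradient step with step size $1/2$ already solves~\eqref{eq:U}, so the iterates do not depend on $C$.
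\end{remark}

\section{Conclusion}\label{sec:conclusion}
The convergence guarantee for the ADMM iteration underlying FedPCA follows from comparing each local minimizer with two points. Comparison with the client's previous iterate shows that the Lagrangian does not rise. Comparison with the server's iterate shows that the consensus residual contracts. The residuals are then square-summable under sub-sampling, and this one estimate gives consensus, stationarity and the $O(1/\epsilon)$ rate.

\begin{thebibliography}{11}

\bibitem{fedpca}
T.-A. Nguyen, L. T. Le, T. D. Nguyen, W. Bao, S. Seneviratne, C. S. Hong, and N. H. Tran, ``Federated PCA on Grassmann manifold for IoT anomaly detection,'' arXiv:2407.07421, 2024.

\bibitem{hlr}
M. Hong, Z.-Q. Luo, and M. Razaviyayn, ``Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems,'' \emph{SIAM J. Optim.}, vol. 26, no. 1, 2016. arXiv:1410.1390.

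\bibitem{tp}
A. Themelis and P. Patrinos, ``Douglas--Rachford splitting and ADMM for nonconvex optimization: Tight convergence results,'' \emph{SIAM J. Optim.}, vol. 30, no. 1, 2020. arXiv:1709.05747.

\bibitem{feddr}
Q. Tran-Dinh, N. H. Pham, D. T. Phan, and L. M. Nguyen, ``FedDR -- Randomized Douglas--Rachford splitting algorithms for nonconvex federated composite optimization,'' in \emph{Proc. NeurIPS}, 2021. arXiv:2103.03452.

\bibitem{wang}
H. Wang, S. Marella, and J. Anderson, ``FedADMM: A federated primal-dual algorithm allowing partial participation,'' arXiv:2203.15104, 2022.

\bibitem{zhouli}
S. Zhou and G. Y. Li, ``Federated learning via inexact ADMM,'' arXiv:2204.10607, 2022.

\bibitem{feddyn}
D. A. E. Acar, Y. Zhao, R. Matas Navarro, M. Mattina, P. N. Whatmough, and V. Saligrama, ``Federated learning based on dynamic regularization,'' in \emph{Proc. ICLR}, 2021. arXiv:2111.04263.

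\bibitem{suntao}
Y. Sun and D. Tao, ``A consistency principle for federated learning,'' arXiv:2611.39510, 2026.

\bibitem{nos}
A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, no. 4, 2017.

\bibitem{laiosher}
R. Lai and S. Osher, ``A splitting method for orthogonality constrained problems,'' \emph{J. Sci. Comput.}, vol. 58, no. 2, 2014.

\bibitem{lipong}
G. Li and T. K. Pong, ``Global convergence of splitting methods for nonconvex composite optimization,'' \emph{SIAM J. Optim.}, vol. 25, no. 4, 2015. arXiv:1407.0753.

\end{thebibliography}

\end{document}
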